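# The Price of Aggregation-Awareness in Low-Rank Decomposition for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aggregation-Aware Decomposition (AAD) of Li et al. (2025) makes parameter averaging exact by making the decomposition linear. It thereby loses the ability to represent arbitrary low-rank updates. We determine how far this compromise can be improved.

Consider any map from $p\le mn$ parameters to $m\times n$ matrices, with $m\le n$, that sends zero to zero. Let $\sin\beta$ be its worst relative error in representing a rank-$r$ update. Let $\varepsilon$ be its worst relative error under weighted parameter averaging, over any number of clients. As the parameter overhead $K=p/(rn)$ tends to infinity, the optimal trade-off is
$$\beta+\frac{\ln K}{2\lambda}\,\varepsilon=\arccos\sqrt{\frac{p}{mn}}+o(1),\qquad \lambda=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots$$
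We prove the lower bound without regularity assumptions, and we construct a continuous decomposition that attains it. For decompositions whose image is closed under negation, we also prove a logarithmic lower bound against arbitrary servers, with size measured by statistical dimension.

## 1. Introduction

Federated learning (FL) trains a model by repeatedly averaging the updates of many clients. To save bandwidth in both directions, an update is often stored as a product of small matrices, and only these matrices are transmitted (Yao et al., 2021; Hyeon-Woo et al., 2022; Liu et al., 2024).

Li et al. (2025) treat *how to decompose* and *how to aggregate* as separate issues. For the first, they propose Block-wise Kronecker Decomposition (BKD), which can reach full rank. For the second, they observe that averaging the factors does not average the products. Their remedy, AAD, replaces $UV^\top$ by $U\tilde V^\top+\tilde UV^\top$, where $\tilde U$ and $\tilde V$ are frozen.

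However, the two issues conflict. A linear decomposition that represents every rank-one matrix needs all $mn$ parameters. The ordinary product represents every low-rank matrix, but its aggregation error stays constant as its rank grows. We ask three questions about the decompositions in between.

*First, how small can the aggregation error be?* At any fixed compression ratio, a decomposition that represents all rank-$r$ updates has error at least of order $1/\ln K$, where $K$ is its parameter overhead. Thus error $\varepsilon$ costs an overhead exponential in $1/\varepsilon$.

*Second, can the error vanish at all?* It can. We introduce **Spectral Spiral Decomposition (SSD)**, which rotates each singular component of a random sketch through an angle that depends logarithmically on its singular value. Its guarantee covers every parameter value, including values produced by earlier aggregations.

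*Third, can a stronger server help?* The server could use an SVD, align the factors, or solve any optimization problem. If its answer must fit in the same decomposition, the logarithmic barrier remains.

Our contributions are as follows.

- We prove a lower bound on the trade-off under direct averaging, for arbitrary decompositions (Theorem 1).
- We show that SSD attains the whole trade-off as $K\to\infty$, including the leading constant (Theorem 2).
- We prove a non-asymptotic lower bound against arbitrary servers, for images closed under negation. It applies already to two clients (Theorem 3).

All results concern worst-case representation and aggregation. We make no claim about the convergence of training.

## 2. Preliminaries

Throughout, $r\le m\le n$ and $p\le mn$. Matrices carry the Frobenius inner product and norm $\|\cdot\|$. We write
$$\rho=\frac p{mn},\qquad \omega=\arccos\sqrt\rho,\qquad K=\frac p{rn},\qquad L=\ln K.$$
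Here $\rho$ is the compression ratio. Up to a factor of two, $K$ is the ratio of $p$ to the $r(m+n)$ parameters of a rank-$r$ product. The constant $\lambda$ in the abstract is known as the Laplace limit.

A *decomposition* is any map $\phi:\mathbb R^p\to\mathbb R^{m\times n}$ with $\phi(0)=0$. Its image is denoted by $\mathcal X$.

**Representation error.** Define $\beta_r(\phi)\in[0,\pi/2]$ by
$$\sin\beta_r(\phi)=\sup_{1\le\operatorname{rank}X\le r}\frac{\operatorname{dist}(X,\mathcal X)}{\|X\|}.$$

**Aggregation error.** Let $\varepsilon(\phi)\in[0,1]$ be the least $\varepsilon$ such that
$$\Big\|\phi\Big(\sum_iw_i\theta_i\Big)-\sum_iw_i\phi(\theta_i)\Big\|\le\varepsilon\Big(\Big\|\phi\Big(\sum_iw_i\theta_i\Big)\Big\|+\sum_iw_i\|\phi(\theta_i)\|\Big)\tag{1}$$
for all finite families of parameters and all weights $w_i\ge0$ that sum to one.

This is a backward error: aggregation becomes exact after each recovered matrix is perturbed by at most $\varepsilon$ times its own norm. For $\varepsilon<1$, the left side of (1) is also at most $\frac{2\varepsilon}{1-\varepsilon}\sum_iw_i\|\phi(\theta_i)\|$.

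AAD has $\varepsilon=0$. The ordinary product and BKD have $\varepsilon=1$, as the clients $(U,V)$ and $(-U,-V)$ show.

**Arbitrary servers.** Let $\varepsilon_N(\phi)$ be the infimum of the $\varepsilon$ for which, given any $X_1,\dots,X_N\in\mathcal X$ with mean $\bar X$, some $X\in\mathcal X$ satisfies
$$\|X-\bar X\|\le\varepsilon\Big(\|X\|+\frac1N\sum_i\|X_i\|\Big).\tag{2}$$
Clearly $\varepsilon_N\le\varepsilon$. For the ordinary product of any rank $s\le m/2$, we have $\varepsilon_2>1/5$. To see this, average two diagonal matrices with disjoint supports, each having $s$ entries $s^{-1/2}$. Their mean has norm $1/\sqrt2$ and lies at distance $1/2$ from the image.

A parameter count cannot constrain an arbitrary server, because one real number can encode a whole matrix. In that setting we use the statistical dimension (cf. Amelunxen et al., 2014),
$$P(\phi)=\mathbb E\sup_{0\ne X\in\mathcal X}\frac{\langle G,X\rangle^2}{\|X\|^2},$$
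where $G$ has independent standard Gaussian entries. For a linear map, $P$ is the dimension of the image. For ordinary products and BKD, $P=O(p)$, by the bound $\mathbb E\|G\|_{\rm op}^2\le(\sqrt m+\sqrt n)^2+1$ applied to the matrix or to each rearranged block.

## 3. Methodology

### 3.1 The Parameter Space

Assume that $K$ is large and $\rho\le1-1/L$. Larger values of $\rho$ are handled by discarding parameters. Set
$$\delta=L^{-4},\qquad k=\lfloor rK/L^{11}\rfloor.$$
We identify $\mathbb R^p$ with a $p$-dimensional subspace $E$ of matrices. With $\Pi$ the orthogonal projection onto $E$, put
$$\mathcal A=\rho^{-1/2}\Pi,\qquad \mathcal B=(1-\rho)^{-1/2}(I-\Pi).$$
We choose $E$ so that
$$\big|\|\mathcal AX\|^2-\|X\|^2\big|\le\delta\|X\|^2,\qquad\big|\|\mathcal BX\|^2-\|X\|^2\big|\le\delta\|X\|^2\tag{3}$$
whenever $\operatorname{rank}X\le4k$. A random subspace works (Lemma 5).

Every matrix satisfies $X=\cos\omega\,\mathcal AX+\sin\omega\,\mathcal BX$. Thus a low-rank matrix is obtained from its sketch $\mathcal AX$ by a rotation through approximately $\omega$.

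### 3.2 Spectral Spiral Decomposition

A sketch of a low-rank matrix has a few large singular values. An average of many unrelated sketches has only small ones. SSD rotates the former, leaves the latter fixed, and spreads the transition evenly over the logarithmic scales between them.

Fix $\alpha\in[0,\omega]$ and set
$$s_0=\sqrt{2/k},\qquad s_1=\delta/\sqrt r,\qquad\kappa=\frac{\alpha}{\ln(s_1/s_0)}.$$
Note that $\ln(s_1/s_0)=L/2-O(\ln L)$. Define
$$a(s)=\begin{cases}0,&s\le s_0,\\ \kappa\ln(s/s_0),&s_0\le s\le s_1,\\ \alpha,&s\ge s_1.\end{cases}$$
For a unit vector $\theta\in E$, take the SVD $Z=\mathcal A\theta=\sum_i\sigma_iu_iv_i^\top$ and form
$$Z^c=\sum_i\sigma_i\big(\cos a(\sigma_i)-1\big)u_iv_i^\top,\qquad Z^s=\sum_i\sigma_i\sin a(\sigma_i)\,u_iv_i^\top.$$
The recovered update is
$$\phi_0(\theta)=\theta+\mathcal AZ^c+\mathcal BZ^s.\tag{4}$$
We extend $\phi_0$ to $E$ by homogeneity. It is odd and continuous, since $Z^c$ and $Z^s$ equal $Z$ times continuous matrix functions of $Z^\top Z$.

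When $\alpha=\omega$, we add a continuous correction of relative size $O(L^{-2})$, which makes rank-$r$ recovery exact (Appendix B). The server simply averages the parameters.

## 4. Trade-off Analysis

**Theorem 1.** *There is a function $\zeta$ with $\zeta(K)\to0$ as $K\to\infty$ such that every decomposition with $K\ge2$ satisfies*
$$\beta_r(\phi)+\frac{\ln K}{2\lambda}\,\varepsilon(\phi)\ge\arccos\sqrt\rho-\zeta(K).$$

**Theorem 2.** *There are absolute constants $K_0$ and $C$ with the following property. For $K\ge K_0$ and every $\beta\in[0,\arccos\sqrt\rho]$, there is a continuous odd decomposition with $P(\phi)\le Cp$ and*
$$\beta_r(\phi)\le\beta,\qquad\beta+\frac{\ln K}{2\lambda}\,\varepsilon(\phi)\le\arccos\sqrt\rho+\frac C{\sqrt{\ln K}}.$$
*For $\beta=0$, its image contains every matrix of rank at most $r$.*

**Remark 1.** Among decompositions that represent all rank-$r$ updates, the optimal aggregation error is
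$$\frac{2\lambda\arccos\sqrt\rho+o(1)}{\ln K}.$$
The numerator tends to $\pi\lambda\approx2.08$ when $\rho\to0$. At the ratio $\rho=1/32$ used by Li et al., its limit is about $1.85$.

**Remark 2.** Theorem 1 also covers decompositions drawn from a shared seed. In that case, define $\sin^2\beta_r=\sup_X\mathbb E\operatorname{dist}(X,\mathcal X)^2/\|X\|^2$, and let $\varepsilon$ bound the error of every realization. The proof uses $\beta_r$ only through the average (5) below, so one may fix a good seed.

AAD with Gaussian frozen factors of width $s$ has an image of dimension $p=s(m+n-s)$. Its mean squared relative error is $(1-s/m)(1-s/n)=1-\rho$. Once its $s^2$ redundant parameters are removed, AAD is therefore the endpoint $(\beta,\varepsilon)=(\omega,0)$ of the optimal trade-off.

**Theorem 3.** *Suppose $\mathcal X=-\mathcal X$. Let $N\ge2$ and $J\ge1$ be integers with $P\le N^Jrn\le mn$. If $q=(1+\sqrt N)\varepsilon_N/(1-\varepsilon_N)<1$, then*
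$$\beta_r+J\arcsin q\ge\arccos\sqrt{\frac P{N^Jrn}}.$$
*In particular, if $\mathcal X=-\mathcal X$, $\beta_r=0$ and $P\le mn/4$, then*
$$\varepsilon_2\ge\frac1{5\log_2(4P/(rn))}.$$

**Remark 3.** Consider images that are closed under negation, contain all rank-$r$ matrices, and have statistical dimension at most $P\le mn/4$. By Theorems 2 and 3, the best two-client error of any server is $\Theta(1/\ln(P/(rn)))$ as $P/(rn)\to\infty$. Direct averaging attains this order. We do not determine the leading constant for arbitrary servers.

**Remark 4.** Theorem 3 is informative at practical sizes. Take $m=n=1024$, $r=1$, $N=10$ and $J=2$. If the image is closed under negation, contains all rank-one matrices, and has $P\le mn/32$, then $\varepsilon_{10}>0.1$.

## 5. Related Work

### 5.1 Aggregation of Decomposed Updates

The closest work is Li et al. (2025), whose convergence analysis does not cover BKD or AAD. Exact averaging has also been obtained by freezing one factor (Sun et al., 2024) and by averaging latent vectors under frozen factors (Achanta and Reed, 2026). Other methods stack the factors (Wang et al., 2024), align them (Zhang et al., 2026), or aggregate sketches (Rothchild et al., 2020; Xia et al., 2026).

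Gupta et al. (2026) analyze the bias of factor averaging, and Peng et al. (2026) bound one-round progress under a rank budget. Those results concern particular parameterizations or rank constraints. Ours optimize over the decomposition itself. We require the clients and the server to use the same decomposition, so our lower bounds do not apply to stacking, which enlarges the downlink message.

### 5.2 Almost Linear Maps

The logarithmic profile in SSD comes from the map $x\mapsto x\ln(|x|/\|x\|)$ of Kalton and Peck (1979). Our comparison with a linear functional in Lemma 6 adapts their duality argument. Slow logarithmic rotations go back to John (1961).

Logarithmic growth of almost linear maps under random signs is known up to constants, by dyadic splitting (Enflo et al., 1975; Kalton and Peck, 1979). Our tree argument follows that idea. Related logarithmic stability bounds appear in Dilworth et al. (1999) and Cuesta (2019).

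These works do not involve compression. The additional steps here are to combine the spiral with a low-rank restricted isometry (Recht et al., 2010; Candès and Plan, 2011), and to match the resulting dependence on $K$ and $\rho$ from below.

## 6. Conclusion

AAD is one endpoint of an asymptotically linear trade-off between representation and aggregation. Nonlinear decompositions can represent every low-rank update with vanishing aggregation error, but at a fixed compression ratio the required overhead is exponential in the inverse error. SSD shows that this limit is sharp. It uses a dense projection and an SVD, and we do not propose it as a practical replacement for AAD.

## References

- R. Achanta, W. Reed. Federated lightweight fine-tuning. arXiv:2607.18343, 2026.
- D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge. *Inf. Inference*, 2014.
- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
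- J. Cuesta. (Co-)type and the linear stability of Wigner's symmetry theorem. arXiv:1907.05733, 2019.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- S. Dilworth, R. Howard, J. Roberts. On the size of approximately convex sets in normed spaces. arXiv:math/9908086, 1999.
- J. Dugundji. An extension of Tietze's theorem. *Pacific J. Math.*, 1951.
- P. Enflo, J. Lindenstrauss, G. Pisier. On the "three space problem". *Math. Scand.*, 1975.
- S. Gupta, S. Shanker, A. Sethi. Amortizing federated adaptation. arXiv:2606.06154, 2026.
- N. Hyeon-Woo, M. Ye-Bin, T.-H. Oh. FedPara. *ICLR*, 2022.
- F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
- N. Kalton, N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. AMS*, 1979.
- S. Li et al. The panaceas for improving low-rank decomposition in communication-efficient federated learning. *ICML*, 2025. arXiv:2505.23176.
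- J. Liu et al. FedLMT. *ICML*, 2024.
- H. Peng, H. Yu, X. Li, Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.
- B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.*, 2010.
- D. Rothchild et al. FetchSGD. *ICML*, 2020.
- Y. Sun, Z. Li, Y. Li, B. Ding. Improving LoRA in privacy-preserving federated learning. *ICLR*, 2024.
- Z. Wang et al. FLoRA. *NeurIPS*, 2024.
- Y. Xia, T. Jahani-Nezhad, M. Bakshi, R. Bitar. SeFoRA. arXiv:2608.10144, 2026.
- D. Yao et al. FedHM. arXiv:2111.14655, 2021.
- H. Zhang, D. Kim, S. Cha, H. Vikalo. FedRot-LoRA. arXiv:2602.23638, 2026.

## Appendix A. Proofs of Theorems 1 and 3

### A.1 Problem Formulation

Below, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. For a random matrix $Y$, put $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Angles between random matrices are taken in this Hilbert space. We write $|x|$ for the Euclidean norm of a vector.

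Both lower bounds aggregate independent low-rank blocks along a tree. Let $Mr\le m$ and $D=Mrn$. Let $G_1,\dots,G_M$ be independent, where $G_i$ has standard Gaussian entries in the $i$-th group of $r$ rows and zeros elsewhere. Put $G=\sum_iG_i$. Since each block has rank at most $r$,
$$\sum_i\mathbb E\operatorname{dist}(G_i,\mathcal X)^2\le D\sin^2\beta_r.\tag{5}$$

Suppose $\mathcal X=-\mathcal X$, and fix $\eta_0>0$ with $\sin\beta_r+\eta_0<1$. Choose $X_i\in\mathcal X$ as an odd, countably valued Borel function of $G_i$ with
$$\|X_i-G_i\|\le\operatorname{dist}(G_i,\mathcal X)+\eta_0\|G_i\|\quad\text{almost surely}.$$
For instance, when the first entry of the block is positive, take the first suitable element of a countable dense subset of $\mathcal X$, and extend oddly. Every function of the $X_i$ is then measurable.

### A.2 Lemmas

**Lemma 1.** *Place $X_1,\dots,X_M$, and possibly zeros, at the leaves of a complete tree of height $J$. Let each internal node $v$ carry an odd function $Y_v$ of the leaves below it. Suppose that, for some $q<1$ and every $v$,*
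$$\Big\|Y_v-\sum_cY_c\Big\|_2^2\le q^2\sum_c\|Y_c\|_2^2,$$
*where $c$ ranges over the children of $v$. Then $Y_{\rm root}\ne0$ and*
$$\angle(G,Y_{\rm root})\le\arcsin(\sin\beta_r+\eta_0)+J\arcsin q.$$

**Proof of Lemma 1.** Odd functions of disjoint sets of blocks are independent and centered, hence orthogonal. Let $Y^{(j)}$ be the sum of the values at height $j$. Orthogonality and (5) give
$$\|G-Y^{(0)}\|_2\le(\sin\beta_r+\eta_0)\|G\|_2,\qquad\|Y^{(j+1)}-Y^{(j)}\|_2\le q\|Y^{(j)}\|_2.$$
A relative perturbation of size $q<1$ turns a vector by at most $\arcsin q$. Apply the triangle inequality for angles. ∎

Call $\psi:\mathbb R^p\to\mathbb R^{m\times n}$ *$\gamma$-additive*, for $0<\gamma\le1/3$, if $\psi(t\theta)=t\psi(\theta)$ for all real $t$ and
$$\sum_i\theta_i=0\quad\Longrightarrow\quad\Big\|\sum_i\psi(\theta_i)\Big\|\le\gamma\sum_i\|\psi(\theta_i)\|.\tag{6}$$
Appending the negative of the sum to an arbitrary family, and using $2\gamma/(1-\gamma)\le3\gamma$, gives
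$$\Big\|\psi\Big(\sum_i\theta_i\Big)-\sum_i\psi(\theta_i)\Big\|\le3\gamma\sum_i\|\psi(\theta_i)\|.\tag{7}$$

**Lemma 2.** *If $\varepsilon=\varepsilon(\phi)\le1/10$, there is a map $\psi$ that is $\gamma$-additive for every $\gamma\in(0,1/3]$ with $\gamma\ge\varepsilon/(1-\varepsilon)$, and that satisfies $\|\psi(\theta)-\phi(\theta)\|\le C\varepsilon\|\phi(\theta)\|$.*

**Proof of Lemma 2.** Let $\phi_o(\theta)=(\phi(\theta)-\phi(-\theta))/2$ and $\nu(\theta)=(\|\phi(\theta)\|+\|\phi(-\theta)\|)/2$. Applying (1) to $\pm\theta$ gives $\|\phi(\theta)-\phi_o(\theta)\|\le\varepsilon\nu(\theta)$. The same holds at $-\theta$, so $\|\phi_o(\theta)\|\ge(1-\varepsilon)\nu(\theta)$.

Suppose $\sum_ic_i\theta_i=0$. Apply (1), with weights proportional to $|c_i|$, to the points $\operatorname{sgn}(c_i)\theta_i$ and to their negatives. This yields
$$\Big\|\sum_ic_i\phi_o(\theta_i)\Big\|\le\frac\varepsilon{1-\varepsilon}\sum_i|c_i|\,\|\phi_o(\theta_i)\|.$$
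Hence $\psi(\theta)=|\theta|\,\phi_o(\theta/|\theta|)$, with $\psi(0)=0$, satisfies (6). The same inequality, applied to the relation $\theta-|\theta|(\theta/|\theta|)=0$, shows that $\psi$ is within relative distance $O(\varepsilon)$ of $\phi_o$. It is therefore within relative distance $O(\varepsilon)$ of $\phi$. ∎

**Lemma 3.** *For every $\eta>0$ there are an integer $B\ge2$ and $\gamma_0>0$ with the following property. If $\psi$ is $\gamma$-additive with $\gamma\le\gamma_0$, then, for any $\theta_1,\dots,\theta_B$ and independent uniform signs $\xi_i$,*
$$\Big\|\psi\Big(\sum_i\xi_i\theta_i\Big)-\sum_i\xi_i\psi(\theta_i)\Big\|_2\le(1+\eta)\frac{\gamma\ln B}{2\lambda}\Big(\sum_i\|\psi(\theta_i)\|^2\Big)^{1/2}.$$

**Proof of Lemma 3.** If all $\psi(\theta_i)$ vanish, use (7). Otherwise normalize so that $\sum_i\|\psi(\theta_i)\|^2=B$. Let $\pi$ be an independent uniform permutation and put $\Theta_i=\xi_i\theta_{\pi(i)}$. For $x\in\mathbb R^B$, define
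$$\Omega(x)=\gamma^{-1}\Big(\psi\Big(\sum_ix_i\Theta_i\Big)-\sum_ix_i\psi(\Theta_i)\Big).$$
By (7), $\|\psi(\sum_ix_i\Theta_i)\|_2\le\mu|x|$, where $\mu=1+3\gamma\sqrt B$. We will take $\gamma_0$ so small that $\mu\le2$. By (6) and Minkowski's inequality,
$$\sum_sx^{(s)}=0\quad\Longrightarrow\quad\Big\|\sum_s\Omega(x^{(s)})\Big\|_2\le\mu\sum_s|x^{(s)}|.\tag{8}$$
We must bound $\|\Omega(\mathbf 1_B)\|_2$, where $\mathbf 1_u$ is the indicator of the first $u$ coordinates.

*Step 1: first-order components.* Let $\mathcal H$ be the Hilbert space of matrix-valued functions on $\{1,\dots,B\}$ with the uniform measure. Define $g_i(x)\in\mathcal H$ by
$$g_i(x)(\ell)=\mathbb E[\xi_i\Omega(x)\mid\pi(i)=\ell].$$
The spaces $\{\xi_if(\pi(i)):f\in\mathcal H\}$ are mutually orthogonal. By Bessel's inequality, (8) therefore also holds for $g=(g_1,\dots,g_B)$, with values in $\mathcal H^B$.

The map $g$ is homogeneous. By symmetry, $g(Tx)=Tg(x)$ for every signed permutation $T$. In particular, $g_i(x)=0$ when $x_i=0$.

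Put $h(u)=g_1(\mathbf 1_u)$, so that $h(1)=0$. For $u\le u'$, apply (8) to $\mathbf 1_{u'}=\mathbf 1_u+(\mathbf 1_{u'}-\mathbf 1_u)$ and keep the first $u$ coordinates. This gives $\|h(u')-h(u)\|\le6\sqrt{u'/u}$. Repeated doubling yields
$$\|h(u')-h(u)\|\le C\big(1+\ln(u'/u)\big).\tag{9}$$

*Step 2: higher-order components.* Condition on $\pi$ and expand $\Omega(\mathbf 1_B)$ in Walsh functions of $\xi$. The constant term vanishes by oddness. The coefficient of $\xi_i$ depends only on $\pi(i)$, so the first-order part has squared norm $B\|h(B)\|^2$.

Split the coordinates into a set $S$ and its complement. The values of $\Omega$ at their two indicators contain no Walsh term involving both sets. By (8), the terms of $\Omega(\mathbf 1_B)$ that involve both sets have total norm at most $6\sqrt B$. A uniformly random $S$ splits each term of order at least two with probability at least $1/2$. Hence
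$$\|\Omega(\mathbf 1_B)\|_2\le\sqrt B\,\big(\|h(B)\|+C\big).\tag{10}$$

*Step 3: a vector with many scales.* Let $t$ maximize $t/\cosh t$, put $b=e^{2t}$, and let $R$ be a large integer. For $0\le j<R$, set
$$n_j=\lceil b^{2j}\rceil,\qquad n_j'=\lceil b^{2j+1}\rceil,\qquad c_0=1,\qquad c_{j+1}=c_jn_j/n_j'.$$
Let $x$ consist of disjoint groups $Q_0,\dots,Q_{R-1}$. Group $Q_j$ has $n_j$ entries equal to $c_j$ and $n_j'$ entries equal to $-c_{j+1}$, so it sums to zero.

Take $B$ to be the length of $x$. Then $\ln B=4tR+O(1)$. For an absolute $c>0$, we have $c_j=cb^{-j}(1+O(b^{-2j}))$, and so
$$|x|^2=Rc^2(1+1/b)+O(1).$$

For $0\le j\le R$, let $I_j=\{i:|x_i|=c_j\}$ and $u_j=|I_j|$. Then $u_j\asymp b^{2j}$ and $u_jc_j^2\asymp1$. By symmetry, there are $y_j\in\mathcal H$ with $g_i(x)=x_iy_j$ for $i\in I_j$. Splitting $x$ into its restrictions to the sets $I_j$ and applying (8) gives
$$\sum_j\|y_j-h(u_j)\|^2=O(R^2).\tag{11}$$

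Next, average $Tx$ over all permutations $T$ that preserve every $Q_j$. The result is zero. The corresponding average of $g(Tx)$ has constant entry $n_jc_j(y_j-y_{j+1})/(n_j+n_j')$ on $Q_j$. Thus (8) gives
$$\sum_j\nu_j\|y_{j+1}-y_j\|^2\le\mu^2|x|^2,\qquad\nu_j=\frac{n_j^2c_j^2}{n_j+n_j'}=\frac{c^2}{1+b}\big(1+O(b^{-2j})\big).$$
By Cauchy–Schwarz and the identity $(1+b)/\sqrt b=2\cosh t$,
$$\sum_j\|y_{j+1}-y_j\|\le2\mu R\cosh t+O(1).\tag{12}$$

By (11), there are $j_1\le R^{2/3}$ and $j_2\ge R-R^{2/3}$ at which $\|y_j-h(u_j)\|=O(R^{2/3})$. By (9), both $\|h(u_{j_1})\|$ and $\|h(B)-h(u_{j_2})\|$ are $O(R^{2/3})$. Combining these bounds with (12),
$$\|h(B)\|\le2\mu R\cosh t+O(R^{2/3})=\mu\frac{\ln B}{2\lambda}+O\big((\ln B)^{2/3}\big).$$
Choose $R$ large, then choose $\gamma_0$ small, and apply (10). ∎

**Lemma 4.** *For every $\eta\in(0,1)$ there is $\gamma_1>0$ with the following property. Let $\psi$ be $\gamma$-additive with $\gamma\le\gamma_1$, and let $\mathcal X$ be its image. If $G$ is standard Gaussian on a $D$-dimensional space of matrices, then*
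$$\mathbb E\sup_{X\in\mathcal X,\ \|X\|\le1}\langle G,X\rangle^2\le p+4\eta D.$$

**Proof of Lemma 4.** Choose a measurable $F(G)\in\mathcal X$ with
$$\|G-F(G)\|^2\le\operatorname{dist}(G,\mathcal X)^2+\gamma\|G\|^2.$$
Then $\|F(G)\|\le3\|G\|$. We show that $F$ is close to a linear map with few large singular values.

*Step 1: the residual is almost orthogonal to $\mathcal X$.* For a unit $X\in\mathcal X$ and $|s|\le\|G\|$, inequality (7) places $F(G)+sX$ within $12\gamma\|G\|$ of $\mathcal X$. Near-minimality gives
$$2s\langle G-F(G),X\rangle\le s^2+C\gamma\|G\|^2.$$
Taking $s=\pm\sqrt\gamma\|G\|$ shows that
$$|\langle G-F(G),X\rangle|\le C\sqrt\gamma\,\|G\|\,\|X\|\qquad\text{for all }X\in\mathcal X.\tag{13}$$

*Step 2: $F$ is almost linear.* Let $G'$ be an independent copy of $G$. Put $S=\|G\|+\|G'\|$ and
$$\Delta=F\Big(\frac{G+G'}{\sqrt2}\Big)-\frac{F(G)+F(G')}{\sqrt2}.$$
By (7), $\Delta$ is within $C\gamma S$ of some $X\in\mathcal X$. It is also a linear combination of three residuals, so (13) gives $|\langle\Delta,X\rangle|\le C\sqrt\gamma S\|X\|$. It follows that $\|X\|$ and $\|\Delta\|$ are at most $C\sqrt\gamma S$.

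Write the Hermite expansion $F=\sum_jF_j$, with linear part $F_1(G)=\Gamma G$. Mehler's formula gives
$$\mathbb E[\Delta\mid G]=(1-\sqrt2)F_0+\sum_{j\ge2}\big(2^{-j/2}-2^{-1/2}\big)F_j(G).$$
Each coefficient has absolute value at least $1/5$. Therefore $\|F(G)-\Gamma G\|_2\le C\sqrt{\gamma D}$.

*Step 3: counting dimensions.* Define the seminorm
$$|\theta|_\psi=\inf\Big\{\sum_i\|\psi(\theta_i)\|:\sum_i\theta_i=\theta\Big\}.$$
By (7), $|\theta|_\psi\le\|\psi(\theta)\|\le2|\theta|_\psi$. A volume argument, in the quotient by its kernel, shows that $\{\theta:\|\psi(\theta)\|\le6\sqrt D\}$ has a $6\sqrt{\gamma D}$-net with at most $(3/\sqrt\gamma)^p$ points. By (7), the image of this set is covered by that many balls of radius $C\sqrt{\gamma D}$.

Markov's inequality and Step 2 now place $\Gamma G$, with probability at least $1/2$, in a union of $(3/\sqrt\gamma)^p$ fixed balls of radius $C\sqrt{\gamma D}$.

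Let $\ell$ be the number of singular values of $\Gamma$ above $\eta$, and suppose $\ell>p+\eta D$. The projection of $\Gamma G$ onto the corresponding left singular vectors has density at most $(2\pi\eta^2)^{-\ell/2}$. A ball of radius $s$ in $\mathbb R^\ell$ has volume at most $(Cs/\sqrt\ell)^\ell$. Since $\ell-p\ge\eta D\ge\eta\ell$,
$$\frac12\le\Big(\frac3{\sqrt\gamma}\Big)^p\big(C\sqrt\gamma\,\eta^{-3/2}\big)^\ell\le\big(C\eta^{-3/2}\gamma^{\eta/2}\big)^\ell.$$
This is impossible for $\gamma$ small in terms of $\eta$. Hence $\ell\le p+\eta D$.

Hermite orthogonality now gives
$$\mathbb E\|G-F(G)\|^2\ge\mathbb E\|G-\Gamma G\|^2\ge(D-\ell)(1-\eta)^2\ge D-p-3\eta D.$$
The supremum in the lemma equals $\|G\|^2-\operatorname{dist}(G,\mathcal X)^2$. Its expectation is therefore at most $p+3\eta D+\gamma D$. Take $\gamma_1\le\eta$. ∎

### A.3 Proof of Theorem 1

Fix $\eta\in(0,1)$, and let $B$ be given by Lemma 3. In this proof, $o(1)$ refers to $K\to\infty$ with $\eta$ fixed, uniformly in everything else.

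We may assume $\varepsilon\le\pi\lambda/L$, since otherwise the claim is immediate. Apply Lemma 2 with
$$\gamma=\max\{\varepsilon/(1-\varepsilon),L^{-2}\}=\varepsilon+O(L^{-2}).$$
Replacing $\phi$ by $\psi$ increases the distance from any $X$ to the image by at most $C\varepsilon\|X\|$. Thus $\beta_r(\psi)\le\beta_r(\phi)+o(1)$, and we may assume $\beta_r(\psi)<\pi/2$.

Take
$$M=\min\{\lfloor m/r\rfloor,\lceil K/\eta\rceil\},\qquad J=\lceil\log_BM\rceil.$$
Since $m/r\ge K$, for large $K$ we have $p/D\le\rho+\eta$. Also $J\ln B\le L+O_\eta(1)$.

Use the construction of A.1 for $\psi$. Choose preimages $\theta_i$ of the $X_i$ by an odd rule, and place them at the leaves of a $B$-ary tree of height $J$, padded with zeros. At node $v$, let $\theta_v$ be the sum of the parameters below it, and put $Y_v=\psi(\theta_v)$.

The parameters of the children of a node are independent and symmetric. Inserting independent signs does not change their joint law. Lemma 3, applied conditionally, verifies the hypothesis of Lemma 1 with $q=(1+\eta)\gamma\ln B/(2\lambda)$. Since $q=o(1)$ and $\varepsilon L/(2\lambda)\le\pi/2$,
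$$J\arcsin q\le\frac{\varepsilon L}{2\lambda}+\frac{\pi\eta}2+o(1).$$

On the other hand, $Y_{\rm root}$ lies in the image of $\psi$. Lemma 4 and Cauchy–Schwarz give
$$\cos\angle(G,Y_{\rm root})\le\sqrt{\rho+5\eta}.$$
Letting $\eta_0\to0$ in Lemma 1, we obtain
$$\beta_r(\phi)+\frac{\varepsilon L}{2\lambda}\ge\arccos\sqrt{\min\{1,\rho+5\eta\}}-\frac{\pi\eta}2-o(1).$$
The function $\arccos\sqrt{\cdot}$ is uniformly continuous on $[0,1]$, and $\eta$ is arbitrary. This proves the theorem. ∎

### A.4 Proof of Theorem 3

Assume $\beta_r<\pi/2$. Fix $\varepsilon$ slightly above $\varepsilon_N$, and put $q'=(1+\sqrt N)\varepsilon/(1-\varepsilon)<1$. Since $\mathcal X=-\mathcal X$, we can choose an odd server rule satisfying (2).

Take $M=N^J$ and apply this rule along an $N$-ary tree. Let $X_v$ be the output at node $v$, and let $\bar X_v$ be the mean of its children. From (2),
$$\|X_v-\bar X_v\|\le\frac\varepsilon{1-\varepsilon}\Big(\|\bar X_v\|+\frac1N\sum_c\|X_c\|\Big).$$
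The children are orthogonal, so $\sum_c\|X_c\|_2^2=N^2\|\bar X_v\|_2^2$. Hence $\|X_v-\bar X_v\|_2\le q'\|\bar X_v\|_2$. Lemma 1 therefore applies with $Y_v=N^jX_v$ at height $j$.

Complete $G$ to a full Gaussian matrix $\hat G$ using independent entries. Then
$$\mathbb E\langle Y_{\rm root},G\rangle=\mathbb E\langle Y_{\rm root},\hat G\rangle\le\sqrt P\,\|Y_{\rm root}\|_2.$$
Since $\|G\|_2^2=N^Jrn$, the first claim follows on letting $\eta_0\to0$ and $\varepsilon\to\varepsilon_N$.

If $\beta_r=0$, the closure of $\mathcal X$ contains a subspace of dimension $rn$, so $P\ge rn$. Take $N=2$ and $J=\lceil\log_2(2P/(rn))\rceil$. Then $2P\le2^Jrn\le4P\le mn$. The first claim gives $q\ge\sin(\pi/(4J))\ge1/(\sqrt2J)$, which also holds trivially if $q\ge1$. Consequently
$$\varepsilon_2\ge\frac1{1+(2+\sqrt2)J}\ge\frac1{5J}\ge\frac1{5\log_2(4P/(rn))}.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Problem Formulation

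Replace $p$ by $\min\{p,\lfloor(1-1/L)mn\rfloor\}$ and ignore the unused parameters. We update $\rho$ and $\omega$, but keep $K$ and $L$ unchanged. For large $K$, this at most halves $p$ and increases $\omega$ by $O(L^{-1/2})$. We may therefore assume $\rho\le1-1/L$ and $p\ge Krn/2$.

Write $\|Z\|_{(j)}$ for the Euclidean norm of the $j$ largest singular values of $Z$. It is the maximum inner product of $Z$ with a unit matrix of rank at most $j$.

### B.2 Lemmas

**Lemma 5.** *For large $K$, there is a subspace $E$ satisfying (3).*

**Proof of Lemma 5.** We use two published facts.

- For a uniformly random $E$, a fixed unit $X$, and $0<\tau<1$, we have $\Pr(|\|\mathcal AX\|^2-1|>\tau)\le2e^{-p\tau^2/12}$ (Dasgupta and Gupta, 2003).
- The unit matrices of rank at most $s$ have a $1/10$-net of size at most $90^{(m+n+1)s}$ (Candès and Plan, 2011, Lemma 3.1).

Take $s=4k$ and $\tau=L^{-5}/2$. Since $p\tau^2/(nk)\ge L/8$, a union bound controls all sums and differences of net points. By polarization, $|\langle X,(\mathcal A^2-I)Y\rangle|\le\tau$ on the net.

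Let $S$ be the supremum of this quantity over all unit matrices $X,Y$ of rank at most $4k$. A matrix of rank at most $8k$ splits into two orthogonal matrices of rank at most $4k$. Hence $S\le\tau+(2\sqrt2/10)S$, and so $S\le L^{-5}$.

This proves the claim for $\mathcal A$. The claim for $\mathcal B$ follows from $\rho\|\mathcal AX\|^2+(1-\rho)\|\mathcal BX\|^2=\|X\|^2$ and $1-\rho\ge1/L$. ∎

**Lemma 6.** *The map (4) satisfies $\|\phi_0(\theta)\|=(1+O(\delta))\|\theta\|$. Moreover, $\sum_ic_i\theta_i=0$ implies*
$$\Big\|\sum_ic_i\phi_0(\theta_i)\Big\|\le(1+\delta)\kappa\lambda\sum_i|c_i|\,\|\theta_i\|.$$

**Proof of Lemma 6.** Let $\|\theta\|=1$ and $Z=\mathcal A\theta$. Since $\langle Z,X\rangle=\langle\theta,\mathcal AX\rangle$, inequality (3) gives $\|Z\|_{(2k)}^2\le1+\delta$. Thus fewer than $k$ singular values exceed $s_0$, and $Z^c$ and $Z^s$ have rank below $k$. Also
$$\|Z^c\|^2+\|Z^s\|^2=-2\langle Z,Z^c\rangle\le2(1+\delta).$$
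The ranges of $\mathcal A$ and $\mathcal B$ are orthogonal, so
$$\|\phi_0(\theta)\|^2=1+2\langle Z,Z^c\rangle+\|\mathcal AZ^c\|^2+\|\mathcal BZ^s\|^2=1+O(\delta).$$

Fix a unit matrix $Y$. We approximate $\langle Y,\phi_0(\cdot)\rangle$ by a linear functional. Take the complex SVD
$$H=\mathcal AY+\mathrm i\,\mathcal BY=\sum_j\tau_jx_jy_j^*.$$
If $X_1+\mathrm iX_2$ is a unit matrix of rank at most $2k$, then $X_1$ and $X_2$ have rank at most $4k$. By (3),
$$\langle\mathcal AY,X_1\rangle+\langle\mathcal BY,X_2\rangle\le\sqrt{1+\delta}\,\big(\|\Pi Y\|\|X_1\|+\|(I-\Pi)Y\|\|X_2\|\big)\le\sqrt{1+\delta}.$$
Hence $\|H\|_{(2k)}^2\le1+\delta$, and fewer than $k$ of the $\tau_j$ exceed $s_0$.

Define the linear functional
$$\ell_Y(\theta)=\langle Y,\theta\rangle+\operatorname{Re}\sum_j\tau_j\big(e^{\mathrm ia(\tau_j)}-1\big)\,x_j^*(\mathcal A\theta)y_j.$$
Put $z_{ij}=(x_j^*u_i)(v_i^\top y_j)$. By Cauchy–Schwarz, every row and column of $(|z_{ij}|)$ sums to at most one. For unit $\theta$, we have $\langle Y,\phi_0(\theta)\rangle=\langle Y,\theta\rangle+\operatorname{Re}\operatorname{tr}H^*(Z^c+\mathrm iZ^s)$, and therefore
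$$\langle Y,\phi_0(\theta)\rangle-\ell_Y(\theta)=\operatorname{Re}\sum_{i,j}\sigma_i\tau_jz_{ij}\big(e^{\mathrm ia(\sigma_i)}-e^{\mathrm ia(\tau_j)}\big).$$

Only the set $\mathcal I$ of pairs with $\max\{\sigma_i,\tau_j\}>s_0$ contributes. It is covered by at most $2k$ rows and columns in total, so $\sum_{\mathcal I}|z_{ij}|\le2k$. For $\sigma,\tau>0$, the definitions of $a$ and $\lambda$ give
$$\sigma\tau\,|a(\sigma)-a(\tau)|\le\kappa\,\sigma\tau\,|\ln(\sigma/\tau)|\le\kappa\lambda\,\frac{\sigma^2+\tau^2}2.$$
The restricted row sums of $(|z_{ij}|)$ lie in $[0,1]$ and total at most $2k$, and the same holds for the columns. Consequently
$$|\langle Y,\phi_0(\theta)\rangle-\ell_Y(\theta)|\le\frac{\kappa\lambda}2\big(\|Z\|_{(2k)}^2+\|H\|_{(2k)}^2\big)\le(1+\delta)\kappa\lambda.$$
Extend this bound by homogeneity and sum it over the relation $\sum_ic_i\theta_i=0$. The terms involving $\ell_Y$ cancel. Finally, maximize over $Y$. ∎

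**Lemma 7.** *If $\operatorname{rank}X\le r$ and $\|\mathcal AX\|=1$, then*
$$\|\phi_0(\mathcal AX)-\cos\alpha\,\mathcal AX-\sin\alpha\,\mathcal BX\|=O(\sqrt\delta).$$

**Proof of Lemma 7.** Put $\theta=\mathcal AX$. Then $\langle Z,X\rangle=1$ and $\|X\|^2=1+O(\delta)$. Split $Z=Z_1+Z_2+Z_3$ according to whether the singular values lie in $[s_1,\infty)$, $(s_0,s_1)$ or $[0,s_0]$. We have
$$|\langle Z_2+Z_3,X\rangle|\le s_1\sqrt r\,\|X\|=O(\delta),\qquad\|Z_1\|^2+\|Z_2\|^2\le1+\delta.$$
It follows that $\|Z_1-X\|^2+\|Z_2\|^2=O(\delta)$. Thus $Z^c-(\cos\alpha-1)X$ and $Z^s-\sin\alpha\,X$ have norm $O(\sqrt\delta)$. Their ranks are at most $k+r\le2k$. Apply (3) to (4). ∎

### B.3 Proof of Theorem 2

*Aggregation.* Apply Lemma 6 to the relation between the client parameters and their weighted mean. This gives
$$\varepsilon(\phi_0)\le(1+O(\delta))\kappa\lambda=\frac{2\lambda\alpha}L+O\Big(\frac{\ln L}{L^2}\Big).\tag{14}$$

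*Representation.* In Lemma 7, the matrices $\mathcal AX$ and $\mathcal BX$ are orthogonal with norms $1+O(\delta)$. Since $X=\cos\omega\,\mathcal AX+\sin\omega\,\mathcal BX$ and $\phi_0$ is homogeneous,
$$\beta_r(\phi_0)\le\omega-\alpha+C_1L^{-2}$$
for an absolute constant $C_1$. Choose $\alpha=\min\{\omega,\ \omega-\beta+C_1L^{-2}\}$. If $\alpha<\omega$, take $\phi=\phi_0$, which has $\beta_r\le\beta$.

If $\alpha=\omega$, we correct $\phi_0$. By (3), $\mathcal A$ is injective on the matrices of rank at most $r$. On the compact set of their unit sketches, the function
$$f(\mathcal AX)=X-\phi_0(\mathcal AX)$$
is continuous and odd. Its norm is $O(L^{-2})$ by Lemma 7.

A continuous map from a closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range (Dugundji, 1951). Extend $f$ in this way to the unit sphere of $E$, take its odd part, and extend homogeneously. Then $\phi=\phi_0+f$ represents every matrix of rank at most $r$ exactly. The correction changes the bounds of Lemma 6 by $O(L^{-2})$, so (14) still holds.

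In both cases, (14) and the choice of $\alpha$ give the claimed trade-off. The initial reduction of $p$ accounts for the $O(L^{-1/2})$ term.

*Statistical dimension.* If $\rho\ge1/2$, then $P\le mn\le2p$. Otherwise, for unit $\theta$, formula (4) writes $\phi_0(\theta)$ as an element of $E$ plus a matrix of rank at most $k$, both of norm $O(1)$. The matrices $X$ in the correction have the same form. Therefore, for a full Gaussian matrix $G$,
$$|\langle G,\phi(\theta)\rangle|\le C\big(\|\Pi G\|+\sqrt k\,\|G\|_{\rm op}\big),$$
since this bound is preserved under convex combinations. As $\|\phi(\theta)\|\ge1/2$, squaring and taking expectations gives $P(\phi)=O(p+kn)=O(p)$. ∎
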